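# Minimax Online Query Pricing with Time-discounting Valuations

Claude

*Autonomous unpublished manuscript*

***Abstract*—A data broker posts prices for $T$ queries and learns only whether each one is bought. Query $t$ has features $\mathbf x_t\in\mathbb R^n$ and valuation $d(t)\mathbf x_t^\top\theta^*$, where the vector $\theta^*$ and the non-increasing discount $d$ are both unknown. We study noiseless valuations in $[0,1]$ with a known horizon. The best earlier regret bound for this problem is $O((n^2+n^{3/2}\sqrt T)\ln^2T)$. We give a deterministic mechanism with regret $\sqrt{2T}+O(T^{1/4}\sqrt{n\ln T}+n\ln T)$. For instances fixed in advance, we give a randomized mechanism with expected regret $\sqrt T+O((nT\ln^2T)^{1/3}+n\ln^2T)$. On the unit ball we prove the respective lower bounds $\sqrt{2T}-2$ and $\sqrt T-2$. Hence, when $n\ln^2T=o(\sqrt T)$, both minimax regrets are determined up to a factor $1+o(1)$, and their leading terms do not depend on $n$.**

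***Index Terms*—data pricing, contextual pricing, minimax regret, log-concave measures**

## I. Introduction

Data markets sell answers to queries, and many answers lose value as the data ages. Consider a broker who sells rental listings. Successive buyers request different rows and attributes, while the whole table gradually becomes stale. When a buyer declines a price, the broker may have overvalued the requested attributes, or the table may have lost value. A purchase decision does not say which.

Fu et al. [1] model this situation by valuations $d(t)\mathbf x_t^\top\theta^*$. For their mechanism Pride with $K$ discount candidates, they state the regret bound
$$O\big(n^2\ln(T/n)+K^3\sqrt{T\ln T}+Ke^{4\sqrt{\ln T}}+T/K\big).$$
The best choice of $K$ gives $\tilde O(T^{7/8}+n^2)$. A recent theorem of Feng and Rezaeimoghadam [2] on drifting value vectors improves this to $O((n^2+n^{3/2}\sqrt T)\ln^2T)$.

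Two challenges stand in the way of the optimal regret. First, a mechanism that restarts when values change must relearn the $n$ feature weights, which multiplies $\sqrt T$ by a power of $n$. Second, underpricing is silent: a price far below the valuation produces the same feedback as a perfect price.

We meet the first challenge by working with $1/d(t)$, in which all feedback is linear. One knowledge set then serves for the whole horizon. We meet the second either by favoring hypotheses under which revenue has been lost, or by rare random audits. For noiseless valuations and a known horizon, under the normalization of Section III, our contributions are the following.

- The deterministic mechanism Anchor-D has regret $\sqrt{2T}+O(T^{1/4}\sqrt{n\ln T}+n\ln T)$, even for adaptively chosen features and discounts (Theorem 1). In particular, its regret is $O(\sqrt T+n\ln T)$.
- The randomized mechanism Anchor-R has expected regret $\sqrt T+O((nT\ln^2T)^{1/3}+n\ln^2T)$ on every instance fixed in advance (Theorem 2).
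- On the unit ball, both leading constants are optimal, and regret $O(\sqrt T)$ is impossible when $n/\sqrt T\to\infty$ (Theorem 3).

Section II reviews earlier work and Section III states the problem. Sections IV and V present the mechanisms. Section VI contains the proofs, and Section VII concludes.

## II. Related Work

*Query-based data pricing* was developed in [3]. Niu et al. [4] price queries online from their features when the market value is constant. Unknown discounts without features are studied in [5], [6] through competitive ratios. The model of [1] combines features and discounts.

*Stationary contextual pricing* extends the scalar problem of [7]. Its tools include ellipsoids with shallow cuts [8] and centroid cuts [9]. Liu et al. [10] obtain regret $O(n\ln\ln T+n\ln n)$. For absolute loss, the optimal rate on the unit ball is $\Theta(\sqrt n)$ [11]. These results do not allow a discount. We take from Paes Leme, Podimata and Schneider [12] the idea of maintaining a log-concave density and tracking its mass near $\theta^*$. Density methods are applied to pricing with corrupted feedback in [13].

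*Pricing with changing values* is closest to our work. Paes Leme et al. [14] obtain square-root rates for a drifting scalar value, and our audits adapt their random checking rounds. For nonnegative vectors in the unit ball and known total variation $\eta$, the bound of [2] is $O((n^2+n^{3/2}\sqrt{\eta T})\ln^2T)$. It is accompanied by a lower bound $\Omega(\sqrt{\eta T}+\ln\ln T)$ for deterministic sellers. An arbitrary discount corresponds to $\eta=1$. That model allows drift in every direction, whereas our improvement is specific to discounting.

Several other ingredients have precedents. Lowering a price geometrically after each rejection appears in [15]. Our optimistic reweighting resembles that used in deterministic apple tasting [16], and our change of variables is a projective map of the kind used by Karmarkar [17]. Our randomized lower bound iterates the one-round equal-revenue construction of [18].

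## III. Problem Formulation

In round $t$, the broker sees $\mathbf x_t$, posts $p_t\ge0$, and learns whether $p_t\le v_t$. The broker knows $T\ge2$ and a convex body $\mathcal K_1\subset\mathbb R^n$.

*Definition 1:* (**Valuation model**). An instance consists of $\theta^*\in\mathcal K_1$, discounts $1\ge d(1)\ge\dots\ge d(T)\ge0$, and features satisfying $\mathbf x_t^\top\theta^*\ge0$ and $|\mathbf x_t^\top\theta|\le1$ for all $\theta\in\mathcal K_1$. The valuations are $v_t=d(t)\mathbf x_t^\top\theta^*$.

*Definition 2:* (**Cumulative regret**). $R(T)=\sum_t r_t$, where $r_t=v_t-p_t\mathbb 1\{p_t\le v_t\}$.

Note that $0\le r_t\le v_t\le d(t)$. In the *unit-ball setting*, $\mathcal K_1$ is the Euclidean unit ball, so $\|\mathbf x_t\|\le1$. With initial radius $R$ and feature norm $S$, as in [1], all bounds are multiplied by $RS$.

Throughout, we write
$$\varepsilon=1/T,\qquad \Lambda=5n\ln T,\qquad \tau_t=T-t+1.$$

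## IV. Solution Overview

A rejection in round $t'$ shows that $\mathbf x_{t'}^\top\theta^*/p_{t'}\le1/d(t)$ for all $t\ge t'$. The broker summarizes such inequalities by one affine function $u$, called an anchor. Then $\mathbf x_t^\top\theta/u(\theta)$ is an upper estimate of the current valuation under the hypothesis $\theta$.

Hypotheses are weighted by a large negative power of $u$, which favors those that explain the feedback with little decay. Under these weights, the upper estimate is a log-concave random variable. If it is widely spread, a price just below its mean is informative whatever the answer. If it is concentrated, the broker posts the mean times a discount factor close to one.

In both mechanisms, regret is charged to a potential that can fall only as far as the true discount permits. The dimension contributes only an additive $\Lambda$ to this budget.

## V. Online Query Pricing Mechanisms

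Each mechanism fixes an integer $N\ge\Lambda$ and sets $M=N+n+1$. The letter $C$ denotes a sufficiently large absolute constant.

### A. Knowledge Set Update

*Definition 3:* (**Anchor and state**). An *anchor* is a convex combination of the constant function $1$ and the functions $\theta\mapsto\mathbf x_{t'}^\top\theta/p_{t'}$, over the rounds $t'$ so far in which a price $p_{t'}\ge\varepsilon$ was rejected. A *state* $(\mathcal K,u,G)$ consists of a convex body $\mathcal K\subseteq\mathcal K_1$, an anchor $u$ and an affine function $G$, with $u,G>0$ on $\mathcal K$. Its *potential* is
$$Z=\frac1{\operatorname{vol}\mathcal K_1}\int_{\mathcal K}G(\theta)^Nu(\theta)^{-M}\,d\theta .$$

The initial state is $(\mathcal K_1,1,1)$. Let $\mu$ be the probability measure on $\mathcal K$ with density proportional to $G^Nu^{-M}$. We write $\mathsf E$ and $\operatorname{sd}$ for mean and standard deviation under $\mu$. The symbol $\mathbb E$ refers to the mechanism's random choices.

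After a price $p_t\ge\varepsilon$ is accepted, a *cut with anchor* $a$, where $a>0$ on $\mathcal K$, is the update
$$\mathcal K\leftarrow\mathcal K\cap\{\theta:\mathbf x_t^\top\theta\ge(1-\varepsilon)p_t\,a(\theta)\}.$$

### B. Feature-based Price Calculation

A *summary* of a state is a pair $(\mathbf c,\mathbf A)$ such that, for every $\mathbf x$, the quantities $V=\mathbf x^\top\theta/u(\theta)$, $m=\mathbf x^\top\mathbf c$ and $s=\sqrt{\mathbf x^\top\mathbf A\mathbf x}$ satisfy
$$|m-\mathsf EV|\le\varepsilon s,\qquad s/2\le\operatorname{sd}V\le s.\tag{1}$$
The exact mean and covariance of $\theta/u(\theta)$ form a summary. From now on $V,m,s$ refer to the current query.

Given a resolution $\Delta$, a query is *wide* if $s>40\Delta m$ and *narrow* otherwise. A wide query is handled by a **probe**, which sets $q=m-s/40$ and posts $\max\{q,\varepsilon\}$.

- If the price is accepted, cut with $u$.
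- If it is rejected and $q\ge\varepsilon$, set $u\leftarrow(1-\beta)u+\beta\,\mathbf x_t^\top\theta/q$, where $\beta=40\Delta q/s$.
- If it is rejected and $q<\varepsilon$, change nothing and call the round *void*.

For a narrow query with $m<2\varepsilon$, the broker posts $0$ and changes nothing. This round is also void. A narrow query with $m\ge2\varepsilon$ is called *ordinary*.

### C. Discount Factor Determination

On an ordinary query, Anchor-D multiplies the feature-based price $m$ by a factor just below one. After a sale, it raises the weight of each hypothesis according to the revenue that was lost if that hypothesis is true.

**Algorithm 1: Anchor-D.** Set $N=\lceil\Lambda+T^{1/4}\sqrt\Lambda\rceil$, $\chi=e^{\Lambda/N}$ and $Q=CM$. In round $t$:

1. Set $\Delta=\delta=\delta_t=1/(\sqrt{2\chi\tau_t}+2Q)$ and compute a summary.
2. If the query is not ordinary, follow Section V-B and end the round. Otherwise post $p_t=e^{-\delta}m$.
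3. On rejection, set $u\leftarrow\mathbf x_t^\top\theta/p_t$.
4. On acceptance, take any $h$ with $\max_{\mathcal K}G/u\le h\le(1+1/N)\max_{\mathcal K}G/u$. Then cut with $u$ and set
$$G\leftarrow G+\delta h\,uY,\qquad\text{where } Y=\frac{V}{(1-\varepsilon)p_t}-1 .$$

Anchor-R keeps its state fixed during an epoch and descends a randomly shifted ladder of discount factors. The shift halves the average loss on a sale.

**Algorithm 2: Anchor-R.** Set
$$J=\lceil\log_2T\rceil,\quad L=12+\big\lfloor(\sqrt T/(J\Lambda))^{1/3}\big\rfloor,\quad N=\lceil L\Lambda\rceil,\quad Q=CJML.$$
The function $G$ remains $1$. An epoch that begins in round $t_0$ runs as follows.

1. Set $\delta=1/(\sqrt{\tau_{t_0}}+Q)$, $\Delta=8L\delta$, $B=\lceil L/\delta\rceil$ and $\pi=Q\delta^2/4$. Compute one summary for the whole epoch.
2. Draw $\xi$ uniformly from $[0,1)$ and, independently, $L'$ uniformly from $\{L+1,\dots,2L\}$. Set $k=0$, $\ell=0$ and $a=u$.
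3. Handle each query that is not ordinary as in Section V-B. A non-void probe **ends the epoch**.
4. On an ordinary query, run an *audit* with probability $\pi$. To do so, draw a level $j$ uniformly from $\{0,\dots,J-1\}$ and post
$$p_t=\frac{(1+y_j)e^{-\ell}m}{1-2\varepsilon},\qquad y_j=(2^j-1)\Delta .$$
On acceptance, cut with $a$, keep $u$, and **end the epoch**. On rejection, change nothing.
5. On an ordinary query without an audit, post the *ladder price* $p_t=e^{-(k+\xi)\delta}m$. On rejection, set $a\leftarrow\mathbf x_t^\top\theta/p_t$ and $\ell\leftarrow(k+\xi)\delta$, and then increase $k$ by one.
6. After any round that has not ended the epoch, check whether $k=L'$ or the epoch has lasted $B$ rounds. If so, set $u\leftarrow a$ and **end the epoch**.

### D. Computation

The regret bounds hold for any summaries satisfying (1), and Anchor-D is deterministic when exact moments are used.

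In the unit-ball setting, summaries can also be obtained by sampling. The proof of Lemma 1 represents $\theta/u$ as a projection of the uniform distribution on an explicit convex body of dimension $M-1$. Each update changes $u$ by a factor in $[1/2,2]$ and at most doubles $\max G/u$. Also $G\ge1$, and $\mathcal K$ always contains a ball of radius $\varepsilon^2/4$ (Lemma 2). The body therefore has inner radius $2^{-O(T)}$ and outer radius $2^{O(T)}$.

Standard rounding and sampling [19], [21] then give a summary with probability $1-T^{-2}$ in $\operatorname{poly}(n,T)$ arithmetic operations, and $h$ is found by convex programming. Sampling failures add at most $1$ to the expected regret. This is considerably more computation than the $O(n^2)$ per round of Pride.

## VI. Theoretical Analysis

Every mechanism has regret at most $T$. We may therefore assume $n\ln T\le cT$ for Anchor-D and $n\ln^2T\le cT$ for Anchor-R, where $c>0$ is a small absolute constant. Outside these ranges, the mechanisms simply post $0$. Within them $1/\delta\le T$, and both mechanisms satisfy
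$$\varepsilon\le\Delta\le\frac1{400M}.\tag{2}$$
The constants hidden in the lemmas are absolute and do not depend on $C$.

We use two published facts.

**(F1)** [19, Section 5]. If a real random variable $X$ has a log-concave density and standard deviation $\sigma$, then its density is at most $1/\sigma$, each side of its mean has probability at least $1/e$, and $\Pr(|X-\mathsf EX|\ge z\sigma)\le e^{1-z}$ for all $z\ge0$.

**(F2)** [20, Theorem 4.1]. Under the uniform distribution on an $r$-dimensional convex body, an affine function differs from its mean by at most $r+1$ standard deviations at every point of the body.

### A. Analysis of the Knowledge Set Update

Call $X$ a *ratio* if $X=f/u$ for an affine function $f$. Put $H=G/u$ and $d\nu=u^{-(n+1)}d\theta$, so that $d\mu\propto H^Nd\nu$.

*Lemma 1:* (**Ratios are log-concave**). In any state, a ratio $X$ is either constant or has a log-concave density under $\mu$, and $|X-\mathsf EX|\le M\operatorname{sd}X$ on $\mathcal K$. Moreover,
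$$\int_{\mathcal K}H^Nd\nu\ge e^{-1}(N+1)^{-n}\big(\max_{\mathcal K}H\big)^N\nu(\mathcal K).\tag{3}$$

*Proof.* For affine $f$, let $\tilde f$ be the linear function on $\mathbb R^{n+1}$ with $\tilde f(\theta,1)=f(\theta)$. The map $w(\theta)=(\theta,1)/u(\theta)$ sends $\mathcal K$ bijectively onto the section $\Sigma$ of the cone over $\mathcal K\times\{1\}$ by the hyperplane $\{\tilde u=1\}$. This section is an $n$-dimensional convex body, and $f/u=\tilde f(w)$.

For measurable $U\subseteq\mathcal K$, the cone with apex $0$ and base $w(U)$ has volume
$$\int_U\int_0^{1/u(\theta)}z^n\,dz\,d\theta=\frac{\nu(U)}{n+1}.$$
Its volume is also proportional to $\operatorname{vol}_nw(U)$. Thus $w$ carries $\nu$ to a multiple of volume on $\Sigma$.

Under $\mu$, the point $w$ therefore has density proportional to $\tilde G(w)^N$. This is a marginal of the uniform distribution on the convex body
$$\{(w,y)\in\Sigma\times\mathbb R^N:\|y\|\le\tilde G(w)\},$$
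which has dimension $M-1$. Marginals of log-concave measures are log-concave, and (F2) gives the deviation bound.

For (3), shrink $\Sigma$ by the factor $1/(N+1)$ toward a maximizer of $\tilde G$. On the resulting set, $\tilde G\ge\frac N{N+1}\max H$, and $(\frac N{N+1})^N\ge1/e$. □

Define the neighborhood $\mathcal K^*=\theta^*+\frac{\varepsilon^2}4(\mathcal K_1-\theta^*)\subseteq\mathcal K_1$.

*Lemma 2:* (**A neighborhood of $\theta^*$ survives**). Let $a$ be an anchor formed from rounds up to $t$. Then $d(t)a(\theta^*)\le1$. Every $\theta\in\mathcal K^*$ satisfies $d(t)a(\theta)\le1+\varepsilon/2$ and, if $v_t\ge\varepsilon$,
$$\mathbf x_t^\top\theta\ge(1-\varepsilon)v_t\,a(\theta).$$
In particular, no cut removes a point of $\mathcal K^*$.

*Proof.* A rejection in round $t'\le t$ gives $d(t)\mathbf x_{t'}^\top\theta^*\le v_{t'}<p_{t'}$. Together with $d(t)\le1$, this proves the first claim.

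For $\theta\in\mathcal K^*$, every feature satisfies $|\mathbf x^\top(\theta-\theta^*)|\le\varepsilon^2/2$. Anchors use only prices of at least $\varepsilon$, so $|a(\theta)-a(\theta^*)|\le\varepsilon/2$. This proves the second claim. Finally, if $v_t\ge\varepsilon$, then $d(t)>0$ and
$$d(t)\mathbf x_t^\top\theta\ge(1-\varepsilon/2)v_t\ge(1-\varepsilon)(1+\varepsilon/2)v_t\ge(1-\varepsilon)v_t\,d(t)a(\theta).\qquad\square$$

A *step* is a round of Anchor-D or a completed epoch of Anchor-R. If a step changes $(Z,G)$ to $(Z',G')$, its *gain* is
$$g=\ln(Z/Z')+N\min_{\mathcal K^*}\ln(G'/G).$$
Let $D_i$ be the discount in the last round of step $i$, and let $D_0=1$.

*Lemma 3:* (**Total gain**). For the first $E$ steps and any $\lambda_1\ge\dots\ge\lambda_{E+1}\ge0$,
$$\sum_{i=1}^ED_i\Big(\frac{\lambda_ig_i}M+\lambda_i-\lambda_{i+1}\Big)\le\lambda_1\Big(1+\frac\Lambda M\Big)-\lambda_{E+1}D_E .$$

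*Proof.* Suppose $D_j>0$. Restrict the potential after step $j$ to $\mathcal K^*$, which has relative volume $(4T^2)^{-n}$, and apply Lemma 2. Since the initial potential is $1$,
$$\sum_{i\le j}g_i\le M\ln\frac1{D_j}+n\ln(4T^2)+\frac{M\varepsilon}2\le M\ln\frac1{D_j}+\Lambda .$$
So the partial sums of $g_i-M\ln(D_{i-1}/D_i)$ are at most $\Lambda$ as long as $D_i>0$.

Sum by parts against the non-increasing weights $\lambda_iD_i$, and use $D_i\ln(D_{i-1}/D_i)\le D_{i-1}-D_i$. This gives
$$\sum_i\lambda_iD_ig_i\le\lambda_1\Lambda+M\sum_i\lambda_i(D_{i-1}-D_i).$$
Steps with $D_i=0$ add zero on the left and a nonnegative amount on the right, so they may be included. The claim follows by telescoping, since
$$\lambda_i(D_{i-1}-D_i)+D_i(\lambda_i-\lambda_{i+1})=\lambda_iD_{i-1}-\lambda_{i+1}D_i.\qquad\square$$

### B. Analysis of Feature-based Price Calculation

Call a ratio $X$ *small* if $|\mathsf EX|\le40\varepsilon\Delta$ and $\operatorname{sd}X\le40\Delta$. By (1), $V/m-1$ is small for every narrow query with $m>0$.

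*Lemma 4:* (**Moving the anchor**). Let $X$ be small. Then $|X|\le1/5$ on $\mathcal K$, and $\mathsf Ee^{\gamma X}\le1+O(\gamma\Delta^2)$ for $0\le\gamma\le1$. An anchor of the form $e^\ell(1+X)u$ is positive on $\mathcal K$, and substituting it for $u$ has gain at least $M\ell-O(M^2\Delta^2)$.

*Proof.* Lemma 1 and (2) give $|X|\le40\Delta(M+\varepsilon)\le1/5$. By (F1), $\mu(|X|>40\Delta(1+z))\le e^{1-z}$. Since $160M\Delta\le2/5$, integrating this tail gives
$$\mathsf E\big[X^2e^{4M|X|}\big]=O(\Delta^2).$$
Also $|\mathsf EX|\le40\Delta^2$. Now take expectations in the Taylor bounds
$$e^{\gamma X}\le1+\gamma X+\gamma^2X^2e^{|X|},\qquad(1+X)^{-M}\le1-MX+M^2X^2e^{4M|X|}.$$
The first gives the exponential moment. The second gives the gain, because $Z'/Z=e^{-M\ell}\,\mathsf E(1+X)^{-M}$. □

*Lemma 5:* (**Probes and void rounds**). A void round has regret at most $3\varepsilon$. A non-void probe produces a valid state and has gain at least $M\Delta-O(M^2\Delta^2)$.

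*Proof.* In a void probe, $v_t<\varepsilon$. In a narrow void round, Lemmas 2 and 4 give $v_t\le V(\theta^*)\le6m/5<3\varepsilon$. This includes $m=0$, where $V\equiv0$.

A wide query has $s>0$. Indeed, $s=0$ would force $m=V(\theta^*)\ge0$ and make the query narrow.

Suppose the probe is accepted. We claim that $(1-\varepsilon)p_t\ge m-s/20$. This is clear if $q\le0$. If $q>0$, it follows from $\varepsilon q\le\Delta m<s/40$. By (1), the cut therefore removes every point with $V<\mathsf EV-0.12\operatorname{sd}V$. By (F1), these points have mass at least $1/e-0.12>0.24$. Hence $g>1/4\ge M\Delta$.

Suppose the probe is rejected with $q\ge\varepsilon$. Then $0<\beta<40\Delta m/s<1$, so the new function is an anchor. It equals
$$u\Big(1+\frac{40\Delta(V-q)}s\Big)=(1+\Delta)(1+X)u,\qquad X=\frac{40\Delta(V-m)}{(1+\Delta)s}.$$
The ratio $X$ is small by (1). Apply Lemma 4 with $\ell=\ln(1+\Delta)\ge\Delta-\Delta^2$. □

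### C. Regret Upper Bound of Anchor-D

Let $\rho_t=r_t/d(t)\in[0,1]$, with $\rho_t=0$ if $d(t)=0$.

*Lemma 6:* (**Gain of a sale**). Line 4 of Algorithm 1 produces a valid state, and its gain satisfies
$$g\ge N\delta\Big(\frac{\rho_t}{1+\delta}-\chi\delta-O(\delta^2+\varepsilon)\Big).$$

*Proof.* The function $uY$ is affine, and the cut keeps exactly $\{Y\ge0\}$. So $G'$ is affine and positive on the new knowledge set.

On $\mathcal K^*$, Lemma 2 and $p_t\le d(t)$ give $Y\ge v_t/p_t-1\ge\rho_t$. Hence, on $\mathcal K^*$,
$$\ln(G'/G)=\ln(1+\delta hY/H)\ge\ln(1+\delta\rho_t)\ge\frac{\delta\rho_t}{1+\delta}.$$

It remains to bound
$$Z'/Z=\mathsf E\big[(1+\delta hY/H)^N\,\mathbb 1\{Y\ge0\}\big].$$
Write $Y=\alpha(1+X)-1$, where $X=V/m-1$ is small and $\alpha=e^\delta/(1-\varepsilon)=1+\delta+O(\delta^2+\varepsilon)$. In particular $Y\le1$. Put $\gamma=N\chi\delta$. Since $\chi\le e$, (2) gives $\varepsilon\le\gamma\le1/100$.

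By Lemma 4, the region $H\ge h/\chi$ contributes at most
$$\mathsf Ee^{\gamma Y}=e^{\gamma(\alpha-1)}\,\mathsf Ee^{\gamma\alpha X}\le\exp\big(\gamma(\delta+O(\delta^2+\varepsilon))\big).$$

On the region where $H<h/\chi$ and $Y\ge0$, we have $(H+\delta hY)^N\le h^Ne^{-\Lambda}e^{\gamma}$. Also $h^N\le e(\max H)^N$. By (3), this region contributes at most
$$e^3(N+1)^ne^{-\Lambda}\le\varepsilon^2\le\gamma\varepsilon .$$
Thus $\ln(Z'/Z)\le\gamma(\delta+O(\delta^2+\varepsilon))$, which proves the lemma. □

*Theorem 1:* (**Regret upper bound for Anchor-D**). On every instance of Definition 1,
$$R(T)\le\sqrt{2T}+O\big(T^{1/4}\sqrt{n\ln T}+n\ln T\big).$$
The bound holds for each realized sequence, so features and discounts may be chosen adaptively.

*Proof.* For $t\le T+1$, put $\lambda_t=\frac MN(1/\delta_t+Q)$. We claim that every non-void round satisfies
$$\frac{\lambda_tg_t}M\ge\rho_t-\chi\delta_t(1+2Q\delta_t)-O(\varepsilon).\tag{4}$$
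Write $\delta=\delta_t$, and note that $Q\delta\le1/2$.

For a probe, Lemma 5 gives $g_t\ge M\delta(1-O(M\delta))$. After a rejection on an ordinary query, the new anchor is $e^\delta(V/m)u$, so Lemma 4 gives the same bound. For large $C$, both cases yield
$$\lambda_tg_t/M\ge(1+Q\delta)(1-Q\delta/2)\ge1\ge\rho_t .$$
For a sale on an ordinary query, Lemma 6 gives
$$\lambda_tg_t/M\ge\rho_t-\chi\delta(1+Q\delta)-O(\delta^2+\varepsilon).$$
The $O(\delta^2)$ term is at most $\chi Q\delta^2$ for large $C$. This proves (4).

Next,
$$\lambda_t-\lambda_{t+1}\ge\frac{\chi}{\sqrt{2\chi\tau_t}}=\frac{\chi\delta}{1-2Q\delta}\ge\chi\delta(1+2Q\delta).$$
Void rounds have zero gain and regret at most $3\varepsilon$. So in every round,
$$r_t\le d(t)\big(\lambda_tg_t/M+\lambda_t-\lambda_{t+1}\big)+O(\varepsilon).$$
Lemma 3 now gives
$$R(T)\le\frac MN\Big(1+\frac\Lambda M\Big)\big(\sqrt{2\chi T}+3Q\big)+O(1).$$
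Each of $M/N$, $1+\Lambda/M$ and $\sqrt\chi$ is $1+O(\Lambda/N)$. Hence $R(T)\le\sqrt{2T}+O(\Lambda\sqrt T/N+N)$, and the choice of $N$ completes the proof. □

A known limit on the total decay gives a smaller bound.

*Corollary 1:* (**Limited decay**). If the broker knows $\eta\in[0,1]$ with $d(T)\ge1-\eta$, then Anchor-D with modified parameters has regret $O(\sqrt{\eta T}+n\ln T)$.

*Proof.* We may enlarge $\eta$ so that $\eta T$ exceeds a large absolute constant. Take $N=\lceil\Lambda+\sqrt{T/\eta}\rceil$ and the constant step $\delta=1/(2Q)$. Then (2) holds. The proof of (4) applies with the constant weight $\lambda=3QM/N=O(N)$. Lemma 3 gives
$$R(T)\le\lambda(\eta+\Lambda/M)+O(T\delta+1)=O(\sqrt{\eta T}+\Lambda).\qquad\square$$

### D. Regret Upper Bound of Anchor-R

In this subsection the instance is fixed before the mechanism makes its random choices. Throughout an epoch, the running anchor has the form $a=e^\ell(1+X_a)u$ with $X_a$ small. Initially $X_a=0$, and later $X_a=V/m-1$ for the most recently rejected ladder query.

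*Lemma 7:* (**Gain of an audit**). An epoch ended by an accepted audit of level $j$ has gain at least $2^j/1000$.

*Proof.* Let $X=V/m-1-X_a$, where $V$ and $m$ belong to the audited query. Then $\operatorname{sd}X\le80\Delta$ and $|\mathsf EX|\le80\varepsilon\Delta<\varepsilon/2$.

Since $(1-\varepsilon)/(1-2\varepsilon)\ge1+\varepsilon$, every point that survives the cut satisfies
$$V/m\ge(1+\varepsilon+y_j)(1+X_a).$$
It follows that $X\ge(\varepsilon+y_j)/2$, and hence $X-\mathsf EX>y_j/2$. The point $\theta^*$ survives, so $X$ is not constant. With $z=(2^j-1)/160$, (F1) gives
$$g\ge\max\{-\ln(1-1/e),\,z-1\}\ge(1+z)/6\ge2^j/1000 .\qquad\square$$

Let epoch $i$ begin in round $t_i$, last $b_i$ rounds, and contain $k_i$ ladder rejections. Let $D_i$ be the discount in its last round, even if the horizon interrupts it. Let $I_i$ indicate that it ends in an accepted audit.

Put $\tilde v_t=(1-2\varepsilon)v_t$. Let $\zeta_t$ be the fractional part of $\xi+\delta^{-1}\ln(\tilde v_t/m)$, with $\zeta_t=\xi$ if $v_t=0$ or $m\le0$. For a fixed summary, $\zeta_t$ is uniform on $[0,1)$. The length of the epoch depends on $\xi$, however, and the next lemma controls the resulting bias.

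*Lemma 8:* (**Random shift**). Conditionally on the history before epoch $i$,
$$\mathbb E\sum_{t\in\text{epoch }i}d(t)\,\delta\,(\zeta_t-\tfrac12)\le d(t_i)+L\,\mathbb E[I_iD_i].$$

*Proof.* Condition also on the summary and on the audit decisions and levels for the next $B$ rounds, drawn in advance. The type of each round is then fixed, and only $\xi$ and $L'$ are random. Let $\mathcal W$ consist of the rounds from $t_i$ through the earliest of the first non-void probe, round $t_i+B-1$, and round $T$.

Consider the *extended epoch*, in which the outcomes of audits are ignored. For $t\in\mathcal W$, let $k_t(\xi)$ count the ladder rejections before round $t$ when the limit $L'$ is ignored as well. Round $t$ belongs to the extended epoch exactly when $k_t(\xi)<L'$.

We show by induction that $k_t(0)-k_t(\xi)\in\{0,1\}$. If the difference is $0$, the ladder with shift $\xi$ has the lower price, so it is rejected only if the other one is. If the difference is $1$, it has the higher price, so it is rejected whenever the other one is. In both cases the difference stays in $\{0,1\}$.

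Consequently, $\phi(\xi)=\Pr(k_t(\xi)<L'\mid\xi)$ lies within $1/L$ of $\phi(0)$. Since $\zeta_t$ is uniform,
$$\mathbb E\big[\phi(\xi)(\zeta_t-\tfrac12)\big]=\mathbb E\big[(\phi(\xi)-\phi(0))(\zeta_t-\tfrac12)\big]\le\frac1{2L}.$$
As $B\delta\le2L$, the sum over the extended epoch has expectation at most $d(t_i)$.

The actual epoch is a prefix of the extended one, and the two differ only if $I_i=1$. In that case the omitted terms total at least $-D_iB\delta/2\ge-D_iL$. □

*Theorem 2:* (**Regret upper bound for Anchor-R**). On every instance of Definition 1 that is fixed in advance,
$$\mathbb ER(T)\le\sqrt T+O\big((nT\ln^2T)^{1/3}+n\ln^2T\big).$$

*Proof.* We bound the regret of each round, collect these bounds into one charge per epoch, and pay the charges with Lemma 3.

*Regret of a round.* Call an ordinary round a *violation* if $\tilde v_t\ge e^{-\ell}m$ at its start. In that case, let $j_t$ be the highest level at which an audit would be accepted, and set $\omega_t=2^{j_t+1}\Delta$. In all other rounds set $\omega_t=0$. Let $\iota_t$ indicate an audit, a non-void probe or a ladder rejection. We claim that
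$$r_t\le3\varepsilon+d(t)(\iota_t+\delta\zeta_t+\omega_t).\tag{5}$$
Only an accepted ladder price needs checking. There $p_t\ge e^{-\delta}e^{-\ell}m$ and
$$r_t\le2\varepsilon+d(t)\min\{1,\ln_+(\tilde v_t/p_t)\},$$
where $\ln_+=\max\{\ln,0\}$. There are three cases.

- Without a violation, $\ln(\tilde v_t/p_t)<\delta$. If this logarithm is positive, it equals $\delta\zeta_t$.
- In a violation with $j_t<J-1$, the logarithm is at most $\delta+y_{j_t+1}\le\omega_t$.
- In a violation with $j_t=J-1$, we have $\omega_t\ge T\Delta\ge1$.

This proves (5).

*Charge of an epoch.* The value $\omega_t$ is determined before the audit decision in round $t$. In a violation, an audit of level $j_t$ is run and accepted with probability $\pi/J$. For large $C$, this probability is at least $4000M\Delta\delta$. Lemma 7 therefore gives
$$\mathbb E\sum_td(t)\omega_t\le\mathbb E\sum_iI_iD_i\frac{g_i}{2M\delta_i}.$$
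Each round of epoch $i$ is an audit with conditional probability at most $\pi_i$, and the epoch contains at most one non-void probe. Combining these facts with (5) and Lemma 8,
$$\mathbb ER(T)\le3+\mathbb E\sum_i\Big[d(t_i)\Big(k_i+2+b_i\big(\tfrac{\delta_i}2+\pi_i\big)\Big)+I_iD_i\Big(L+\frac{g_i}{2M\delta_i}\Big)\Big].$$
The coefficient of $d(t_i)$ is $O(L)$, and $\sum_i(d(t_i)-D_i)\le1$. So replacing $d(t_i)$ by $D_i$ costs $O(L)$. A final epoch interrupted by the horizon also costs $O(L)$. Summing over completed epochs only,
$$\mathbb ER(T)\le O(L)+\mathbb E\sum_iD_i\Gamma_i,\tag{6}$$
where
$$\Gamma_i=k_i+2+b_i\big(\tfrac{\delta_i}2+\pi_i\big)+I_i\Big(L+\frac{g_i}{2M\delta_i}\Big).$$

*Paying the charges.* Put $\lambda_i=(1+12/L)(\sqrt{\tau_{t_i}}+2Q)$, with $t_{i+1}=t_i+b_i$. We show that, on every sample path,
$$\Gamma_i\le\lambda_ig_i/M+\lambda_i-\lambda_{i+1}.\tag{7}$$
Drop the index $i$ where possible, and put $\kappa=12/L+Q\delta$. Since $L\ge12$ and $1/\sqrt{\tau_{t_i}}=\delta/(1-Q\delta)$,
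$$\frac{1+\kappa}\delta\le\lambda_i\le\frac4\delta,\qquad\lambda_i-\lambda_{i+1}\ge\frac{(1+\kappa)b\delta}2,\qquad\pi\le\frac{\kappa\delta}4 .$$
It is therefore enough to prove
$$\frac{\lambda_ig}M+\frac{\kappa b\delta}4\ge k+2+I\Big(L+\frac g{2M\delta}\Big).\tag{8}$$
Recall that $k\le2L$ and that $C$ is large. An epoch can end in three ways.

*By a probe.* Lemma 5 and $M\Delta\le8/C$ give $g\ge M\Delta/2$. Thus $\lambda_ig/M\ge4L\ge k+2$.

*By an audit.* Lemma 7 gives
$$\frac{\lambda_ig}M-\frac g{2M\delta}\ge\frac g{2M\delta}\ge\frac Q{2000M}\ge4L\ge k+2+L .$$

*By line 6.* Here $\ell\ge(k-1)_+\delta$, so Lemma 4 gives
$$\lambda_ig/M\ge(1+\kappa)(k-1)_+-O(ML^2\delta).$$
Either $k-1\ge L$ or $b\delta\ge L$. So the left side of (8) is at least
$$k-1+\frac{\kappa L}4-O(ML^2\delta)=k+2+\frac{QL\delta}4-O(ML^2\delta)\ge k+2 .$$

This proves (7). By (6) and Lemma 3,
$$\mathbb ER(T)\le\Big(1+\frac{12}L\Big)\Big(1+\frac\Lambda M\Big)(\sqrt T+2Q)+O(L)\le\sqrt T+O\Big(\frac{\sqrt T}L+J\Lambda L^2\Big).$$
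By the choice of $L$, the last term is $O((TJ\Lambda)^{1/3}+J\Lambda)$. Finally, $J\Lambda=O(n\ln^2T)$. □

### E. Regret Lower Bounds

In the unit-ball setting, let $\mathcal R_{\rm det}(n,T)$ and $\mathcal R_{\rm rand}(n,T)$ be the minimax expected regrets of deterministic and randomized mechanisms over instances fixed in advance.

*Theorem 3:* (**Lower bounds**). For all $n\ge1$ and $T\ge2$,
$$\mathcal R_{\rm det}\ge\sqrt{2T+4}-2,\qquad\mathcal R_{\rm rand}\ge\max\Big\{\sqrt{T+4}-2,\ \tfrac18\min\{n-1,\lfloor T^{2/3}\rfloor\}\Big\}.$$

*Proof.* For the two square-root bounds, let $\theta^*$ and all features equal one unit vector. Then $v_t=d(t)$, and we put $v_0=1$. In each case we construct numbers $W_\tau$, with $W_0=0$, such that regret $v_{t-1}W_\tau$ can be forced in the last $\tau=\tau_t$ rounds. Write $W=W_{\tau-1}$.

*Deterministic mechanisms.* Put $\beta=1/(W+2)$. If $p_t\le(1-\beta)v_{t-1}$, set $v_t=v_{t-1}$. Otherwise set $v_t=(1-\beta)v_{t-1}$, so that the price is rejected. The two cases force $(\beta+W)v_{t-1}$ and $(1-\beta)(1+W)v_{t-1}$, and these are equal.

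So we may take $W_\tau=W+1/(W+2)$, which gives $(W_\tau+2)^2\ge(W+2)^2+2$. Hence $W_T\ge\sqrt{2T+4}-2$. Since the mechanism is deterministic, this instance can be computed in advance.

*Randomized mechanisms.* Put $z=1/(1+W)$ and $v_t=\alpha_tv_{t-1}$. The factors $\alpha_t\in[e^{-z},1]$ are drawn independently in advance, with $\Pr(\alpha_t\ge y)=e^{-z}/y$ on that interval. The mean of $\alpha_t$ is $(1+z)e^{-z}$. Given the past, every price earns at most $e^{-z}v_{t-1}$ in expectation. So, in expectation, we may take
$$W_\tau=(1+W)(1+z)e^{-z}-e^{-z}=\frac{e^{-z}}z\ge W+\frac z2-\frac{z^2}6\ge W+\frac1{2(W+2)} .$$
The last step uses $z\le1$. Thus $(W_\tau+2)^2\ge(W+2)^2+1$ and $W_T\ge\sqrt{T+4}-2$. Some fixed instance has at least this expected regret.

*Dependence on the dimension.* Let $k=\min\{n-1,\lfloor T^{2/3}\rfloor\}\ge1$ and $d\equiv1$. With orthonormal vectors $\mathbf e_0,\dots,\mathbf e_k$ and independent fair bits $\sigma_i\in\{0,1\}$, set
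$$\theta^*=\frac1{\sqrt2}\Big(\mathbf e_0+\sum_{i=1}^k\frac{\sigma_i}{\sqrt k}\mathbf e_i\Big).$$
Block $i$ repeats the feature $(\mathbf e_0+\mathbf e_i)/\sqrt2$ for $\lfloor T/k\rfloor\ge\sqrt k/2$ rounds, with valuation $(1+\sigma_i/\sqrt k)/2$. Any remaining rounds use the zero feature.

Fix the mechanism's random choices and the earlier bits. If some price in block $i$ exceeds $1/2$ when $\sigma_i=0$, then that case has regret at least $1/2$. Otherwise the same prices are posted when $\sigma_i=1$, and that case has regret at least $1/4$. Each block thus costs at least $1/8$ in expectation. □

Theorems 1–3 together give the minimax regret.

*Corollary 2:* (**Minimax regret**). In the unit-ball setting, as $T\to\infty$,
$$\mathcal R_{\rm det}=(1+o(1))\sqrt{2T}\quad\text{if }n\ln T=o(\sqrt T),$$
$$\mathcal R_{\rm rand}=(1+o(1))\sqrt T\quad\text{if }n\ln^2T=o(\sqrt T).$$
Neither quantity is $O(\sqrt T)$ if $n/\sqrt T\to\infty$.

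## VII. Conclusion

For noiseless linear valuations with an unknown non-increasing discount and a known horizon, learning the feature weights adds only a lower-order term to the cost of tracking the discount, provided that $n\ln^2T=o(\sqrt T)$. On the unit ball, this cost is asymptotically $\sqrt{2T}$ for deterministic brokers and $\sqrt T$ for randomized brokers facing an instance fixed in advance. The range of dimensions is optimal up to logarithmic factors. We have not determined the optimal lower-order terms, the randomized constant against adaptive adversaries, or whether these bounds can be attained with $O(n^2)$ work per round.

## References

[1] Y. Fu, X. Miao, H. Peng, C. Na, S. Deng, and J. Yin, "Online query-based data pricing with time-discounting valuations," in *ICDE*, 2024.

[2] Y. Feng and A. Rezaeimoghadam, "Optimal contextual pricing in non-stationary environments," arXiv:2610.39803, 2026.

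[3] P. Koutris, P. Upadhyaya, M. Balazinska, B. Howe, and D. Suciu, "Query-based data pricing," *J. ACM*, vol. 62, no. 5, 2015.

[4] C. Niu, Z. Zheng, F. Wu, S. Tang, and G. Chen, "Online pricing with reserve price constraint for personal data markets," *IEEE Trans. Knowl. Data Eng.*, vol. 34, no. 4, pp. 1928–1943.

[5] W. Mao, Z. Zheng, F. Wu, and G. Chen, "Online pricing for revenue maximization with unknown time discounting valuations," in *IJCAI*, 2018.

[6] G. Romano, G. Tartaglia, A. Marchesi, and N. Gatti, "Online posted pricing with unknown time-discounted valuations," in *AAAI*, 2021.

[7] R. Kleinberg and T. Leighton, "The value of knowing a demand curve: Bounds on regret for online posted-price auctions," in *FOCS*, 2003.

[8] M. C. Cohen, I. Lobel, and R. Paes Leme, "Feature-based dynamic pricing," *Manage. Sci.*, vol. 66, no. 11, 2020.

[9] I. Lobel, R. Paes Leme, and A. Vladu, "Multidimensional binary search for contextual decision-making," *Oper. Res.*, vol. 66, no. 5, 2018.

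[10] A. Liu, R. Paes Leme, and J. Schneider, "Optimal contextual pricing and extensions," in *SODA*, 2021.

[11] R. Cosson, F. Fusco, A. Gupta, S. Leonardi, R. Paes Leme, and M. Russo, "Contextual search and bilateral trade with a trace-square-root potential," arXiv:2611.09615, 2026.

[12] R. Paes Leme, C. Podimata, and J. Schneider, "Corruption-robust contextual search through density updates," in *COLT*, 2022.

[13] M. Castiglioni and F. E. Stradi, "Decoupling corruption and horizon in robust contextual pricing," arXiv:2607.11210, 2026.

[14] R. Paes Leme, B. Sivan, Y. Teng, and P. Worah, "Learning to price against a moving target," in *ICML*, 2021.

[15] K. Amin, A. Rostamizadeh, and U. Syed, "Learning prices for repeated auctions with strategic buyers," in *NIPS*, 2013.

[16] Z. Chase and I. Mehalel, "Deterministic apple tasting," arXiv preprint, 2024.

[17] N. Karmarkar, "A new polynomial-time algorithm for linear programming," *Combinatorica*, vol. 4, 1984.

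[18] D. Bergemann and K. H. Schlag, "Pricing without priors," *J. Eur. Econ. Assoc.*, vol. 6, 2008.

[19] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Struct. Algorithms*, vol. 30, no. 3, 2007.

[20] R. Kannan, L. Lovász, and M. Simonovits, "Isoperimetric problems for convex bodies and a localization lemma," *Discrete Comput. Geom.*, vol. 13, 1995.

[21] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1993.
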